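# GRANULOMETRY AND THE MINIMAX RISK OF LEVEL SET ESTIMATION

Claude

*Autonomous unpublished manuscript*

The size distribution of a set records, for each radius, the volume between the opening and the closing of the set by a ball. Under a rolling condition it vanishes near the origin. We ask what it says when no such condition holds. For densities on the unit cube in $\mathbf R^d$, $d\ge2$, with the volume of the symmetric difference as loss, we find the minimax risk of estimating a level set under an arbitrary monotone bound on its size distribution at small radii and an arbitrary monotone margin condition. The result is exact up to constants depending only on $d$ and the level. One estimator attains this risk without knowing either bound. A second one, assembled from balls, attains it in $O(n^3)$ steps when tuned to the bounds. Its tuning can be left to the data if the density is bounded and stays away from the level. The main geometric tool is a sharp lower bound for the volume of an erosion.

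*Key words and phrases.* Granulometry, size distribution, level sets, excess mass, minimax risk, adaptation.

## 1. Introduction

Rates for estimating a level set $L=\{f\ge\lambda\}$ of a density $f$ are usually derived from a model for its boundary, and each model has its own theory. Here are three examples.

Mammen and Tsybakov (1995) and Tsybakov (1997) describe the boundary by smooth functions and find the minimax rates in terms of their smoothness. The behavior of $f$ near the level enters separately, for instance through the margin function $M_f(t)$, the volume of $\{|f-\lambda|<t\}$; see Polonik (1995).

Scott and Nowak (2006) and Willett and Nowak (2007) count the cubes of a grid that meet the boundary. This admits very general shapes, but cannot distinguish a smooth boundary from a Lipschitz one.

Walther (1997) uses the granulometry of Matheron (1975), that is, the openings $\Psi_r(L)$ and closings $\Psi_{-r}(L)$ by balls of radius $r$. His Theorem 1 states that a compact set is unchanged by these operations for small $r$ exactly when its boundary has a Lipschitz normal. For such sets he obtains rates that are nearly optimal in most cases. For other sets his Remark 4 offers consistency, without a rate.

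The granulometry is, however, defined for every set, and the *size distribution*

$$G_L(r)=\operatorname{Leb}\big(\Psi_{-r}(L)\setminus\Psi_r(L)\big)\tag{1}$$

measures by how much the rolling condition fails at each radius. Does this one curve determine how well sets can be estimated?

We show that, together with the margin function, it does. Consider the densities on $[0,1]^d$, $d\ge2$, with $G_L\le G$ and $M_f\le M$. Here $G$ and $M$ are any nondecreasing functions with values in $[0,1]$, except that $G$ is to impose no restriction above a fixed small radius. The minimax risk for the volume of the symmetric difference is then of the order

$$R_n(G,M)=\inf_{0<r\le1,\ 0<t\le\lambda}\big\{G(r)+M(t)+P_G(r)\,h_n(r,t)\big\},\tag{2}$$

where

$$P_G(r)=1+\int_r^\infty\frac{G(s)}{s^2}\,ds,\qquad h_n(r,t)=(nt^2)^{-2/(d+1)}\,r^{-(d-1)/(d+1)}.$$

No logarithmic factor is lost, and $f$ need not be continuous or bounded.

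Section 2 explains why $P_G(r)$ acts as the surface area seen at scale $r$. Section 3 gives the minimax theorem and two estimators that attain (2). Section 4 relates these results to earlier work, and Section 5 contains the proofs.

## 2. The geometry of the size distribution

Let $d\ge2$ and $W=[0,1]^d$. We write $|A|$ for the Lebesgue measure of a set $A$, put $A_h=\{x:\operatorname{dist}(x,A)\le h\}$, and let $B_r(x)$ be the *open* ball with center $x$ and radius $r$. The positive constants $c,C,C_0,\dots$ depend only on $d$ and the level $\lambda$. For $S\subset\mathbf R^d$ and $r>0$ define

$$Z_r(S)=\{z:B_r(z)\subset S\},\qquad \Psi_r(S)=\bigcup_{z\in Z_r(S)}B_r(z),\qquad \Psi_{-r}(S)=\big(\Psi_r(S^c)\big)^c.$$

The erosion $Z_r(S)$ is closed, and $\Psi_{-r}(S)$ lies in the closed convex hull of $S$. So for a Borel set $L\subset W$ the function $G_L$ is nondecreasing with values in $[0,1]$. For any such function $G$ one has $rP_G(r)=r+\int_1^\infty G(rs)s^{-2}ds$, and hence

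$$P_G(r)\ \text{is nonincreasing},\qquad rP_G(r)\ \text{is nondecreasing},\qquad G(r)\le rP_G(r).\tag{3}$$

A point is easy to classify if it lies deep inside a large ball on one side of the boundary. For $0<h\le r$, the points at depth at least $h$ in some ball of radius $r$ in $S$ form the set

$$\Psi_{r,h}(S)=\{x:\operatorname{dist}(x,Z_r(S))\le r-h\}.$$

Its volume is controlled by the local size $\tau_S(x)=\sup\{s:x\in\Psi_s(S)\}$.

**THEOREM 1.** *Let $S\subset\mathbf R^d$ be arbitrary, $D\subset\mathbf R^d$ closed and $0<h\le r$. Then*

$$|\Psi_{r,h}(S)\cap D_h|\ \ge\ \int_{D\cap\Psi_r(S)}\Big(1-\frac h{\tau_S(x)}\Big)^d\,dx.\tag{4}$$

*Equality holds if $D=\mathbf R^d$ and $S$ is a union of disjoint open balls.*

The case $h=r$ says that a packing of balls erodes fastest among all sets with the same distribution of local sizes. For balls of a single radius, an inequality of this kind goes back to Kneser (1951). Applying (4) to both sides of a boundary produces the function $P_G$.

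**COROLLARY 1.** *Let $L\subset W$ be a Borel set and $0<h\le r$. The set $U(r,h)=W\setminus\big(\Psi_{r,h}(L)\cup\Psi_{r,h}(L^c)\big)$ contains $\Psi_{-r}(L)\setminus\Psi_r(L)$, and*

$$|U(r,h)|\le G_L(r)+ChP_{G_L}(r).$$

Familiar assumptions translate into bounds on $G_L$. Under the two-sided rolling condition $G_L$ vanishes near $0$. For a convex polytope $G_L(r)=O(r^2)$. In general $G_L(r)\le|(\partial L)_r|$, so $G_L(r)=O(r^\alpha)$ if $\partial L$ meets $O(r^{\alpha-d})$ cubes of a grid of mesh $r$. Smoothness gives the following bounds.

**THEOREM 2.** *Let $L=\{g\ge0\}\subset W$, where for some $\beta\in(0,2]$ and $K>0$*

$$|g(y)-g(x)-\langle a(x),y-x\rangle|\le K|y-x|^\beta\qquad\text{for all }x,y\in\mathbf R^d,\tag{5}$$

*with $a=0$ if $\beta\le1$, and with $a=\operatorname{grad}g$ continuous if $\beta>1$.*

(i) *For all $r>0$, $G_L(r)\le|\{x\in W:|g(x)|\le2Kr^\beta\}|$.*

(ii) *If $1<\beta<2$ and $\operatorname{grad}g\ne0$ on $\{g=0\}$, then $G_L(r)=O(r^{\beta/(2-\beta)})$ as $r\to0$.*

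## 3. Estimating level sets

Fix $\lambda>0$. Let $X_1,\dots,X_n$ be i.i.d. with a Borel density $f$ that vanishes outside $W$, and let $F_n$ be their empirical measure. Put

$$L=\{f\ge\lambda\},\qquad M_f(t)=|\{x:|f(x)-\lambda|<t\}|\quad(0<t\le\lambda),\qquad H_n(A)=F_n(A)-\lambda|A|.$$

Thus $H_n$ is the empirical excess mass.

### 3.1. The minimax risk

Let $a_*=\min(1/4,(4\lambda)^{-1/d})$ and $r_*=2^{-d}a_*/40$. We consider bounds of the following kind.

**ASSUMPTION G.** The functions $G:(0,\infty)\to[0,1]$ and $M:(0,\lambda]\to[0,1]$ are nondecreasing, and $G(r)=1$ for $r>r_*$.

Since $G_L\le1$ always, the last requirement says that nothing is assumed at large radii. Let $\mathscr F(G,M)$ be the class of densities on $W$ with $G_L\le G$ and $M_f\le M$.

**THEOREM 3.** (a) *There is an estimator $L_n$, depending only on the data, $d$ and $\lambda$, such that for every density $f$ on $W$ and every $n$,*

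$$\mathbb E|L_n\triangle L|\le C\,R_n(G_L,M_f).$$

(b) *Under Assumption* G, *for every $n$,*

$$c\,R_n(G,M)\le\inf_{\hat L}\ \sup_{f\in\mathscr F(G,M)}\mathbb E|\hat L\triangle L|\le C\,R_n(G,M),$$

*where the infimum is over all estimators, possibly randomized.*

The estimator $L_n$ is selected by pairwise tests, in the manner of Birgé (2006). A *claim* $\theta=(I,O,\varepsilon)$ consists of disjoint sets $I,O\subset W$ and a number $\varepsilon\ge|W\setminus(I\cup O)|$. Section 5 specifies a finite list of claims, with weights $\ell_\theta$ satisfying

$$\sum_\theta e^{-\ell_\theta}\le1,\qquad e^{-\ell_\theta}\le\varepsilon,\qquad t_\theta:=\Big(\frac{\ell_\theta}{n\varepsilon}\Big)^{1/2}\le\lambda.\tag{6}$$

A claim is *true* if $I\subset L$, $O\subset L^c$ and $M_f(t_\theta)\le\varepsilon$. Two claims *conflict* if

$$y:=|I\cap O'|+|O\cap I'|\ \ge\ C_1\max(\varepsilon,\varepsilon'),\qquad C_1=\max(2,128\lambda).$$

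In that case $\theta$ *beats* $\theta'$ if

$$H_n(I\cap O')-H_n(O\cap I')>(t_\theta-t_{\theta'})\,y/4.\tag{7}$$

Among the claims that beat every claim with which they conflict, take one with the smallest $\varepsilon$, and let $L_n$ be its set $I$. If there is none, let $L_n=\varnothing$.

The claims are allowed to leave a gap for the following reason. The part of $W$ where rolling fails has small volume, but $|f-\lambda|$ may be large there, so it could dominate a comparison of the excess masses of two whole sets. A true claim excludes this part from the test.

REMARK 1. Let $G(r)\asymp r^\alpha$ and $M(t)\asymp t^\kappa$ near $0$, with $0<\alpha,\kappa\le\infty$. An infinite exponent means that the function vanishes near $0$. Then $P_G(r)$ has order $r^{\alpha-1}$, $\log(1/r)$ or $1$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Balancing the terms in (2) gives

$$R_n\asymp\begin{cases}n^{-1/(2/\kappa+d/\alpha)},&\alpha<1,\\[3pt] \big(n/(\log n)^{(d+1)/2}\big)^{-1/(2/\kappa+d)},&\alpha=1,\\[3pt] n^{-1/(2/\kappa+(d+1)/2+(d-1)/(2\alpha))},&\alpha>1.\end{cases}$$

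By part (b), the logarithm at $\alpha=1$ cannot be removed.

REMARK 2. As $r,t\downarrow0$, $G_L(r)\to|\partial L|$ and $M_f(t)\to|\{f=\lambda\}|$. Part (a) therefore gives a rate of convergence for every density on $W$ for which these two sets are null.

### 3.2. An estimator built from balls

The list of claims is too long to search. The same risk can be attained by comparing balls two at a time. The construction has three parameters: a radius $r\in\{1,\frac12,\frac14,\dots\}$ and positive integers $m$ and $N$.

Draw $Y_1,\dots,Y_m$ uniformly from $[-1,2]^d$, independently of each other and of the data. With $B^i=B_{r/2}(Y_i)$, put

$$\hat S=\bigcup_{i=1}^m\Big(B^i\setminus\bigcup_{j:\ H_n(B^i\cap B^j)\le0}B^j\Big).\tag{8}$$

So $x\in\hat S$ if some ball through $x$ shares a lens of positive excess mass with every ball through $x$. This empirical opening uses no density estimate.

For very small $r$ the set $\hat S$ makes scattered errors far from $\partial L$. These are removed by a pilot estimate. A *dyadic partition* is obtained from $W$ by repeatedly splitting a cube into $2^d$ equal cubes, with a fixed convention for the faces. Let $w$ be the largest power of two with $\sqrt d\,w\le r/2$. Let $\mathscr T$ consist of all unions of cells from dyadic partitions having at most $N$ cells, each of side at least $w$. Let $\hat T$ maximize $H_n$ over $\mathscr T$, and set

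$$L_{r,m,N}=\{x\in W:B_r(x)\subset\hat T\}\ \cup\ \{x\in W\cap\hat S:B_r(x)\cap\hat T\ne\varnothing\}.$$

Call $(r,t)$ *admissible* if $r\le1$ is a power of two, $0<t\le\lambda$ and $nt^2r^d\ge1$.

**THEOREM 4.** *There is a constant $C_0$ with the following property. Let $f$ be any density on $W$, let $(r,t)$ be admissible, and suppose $nt^2\le m\le2nt^2$ and $N\ge C_0r^{1-d}P_{G_L}(r)$. Then*

$$\mathbb E|L_{r,m,N}\triangle L|\le C\big\{G_L(r)+M_f(t)+P_{G_L}(r)h_n(r,t)+N/m\big\}.$$

*In particular, under Assumption* G, *parameters chosen from $G$, $M$, $n$, $d$ and $\lambda$ give risk at most $CR_n(G,M)$ on $\mathscr F(G,M)$.*

The sample counts of all lenses are obtained by multiplying the $m\times n$ incidence matrix of balls and observations by its transpose. The volume of a lens is an explicit function of the distance between the two centers. Since $m=O(n)$, computing (8) takes $O(dn^2+n^3)$ steps. The dyadic tree down to side $w$ has at most $Cn$ nodes, so dynamic programming finds $\hat T$ in $O(n^2)$ steps for fixed $d$.

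When $f$ jumps across the level, the parameters can be chosen from a second sample of size $n$. As candidates take $\varnothing$ and all sets $L_{r,m,N}$ whose parameters are powers of two with $r^{-d}\le m\le2\lambda^2n$ and $N\le w^{-d}$. (Larger $N$ do not change $\mathscr T$.) Let $\tilde L_n$ be the candidate $A$ that maximizes $F_n'(A)-\lambda U_n(A)$. Here $F_n'$ and $U_n$ are the empirical measures of the second sample and of $n$ independent uniform points in $W$.

**COROLLARY 2.** *If $t\le|f-\lambda|\le\bar t$ on $W$ for some unknown $t\in(0,\lambda]$ and $\bar t<\infty$, then*

$$\mathbb E|\tilde L_n\triangle L|\le C'\inf_{0<r\le1}\big\{G_L(r)+P_{G_L}(r)h_n(r,t)\big\},$$

*where $C'$ depends only on $d$, $\lambda$, $t$ and $\bar t$.*

## 4. Comparison with earlier results

Several known rates are special values of (2). The exponent $\alpha=\beta/(2-\beta)$ from Theorem 2(ii) gives $n^{-1/(2/\kappa+1+(d-1)/\beta)}$, which is the rate of Tsybakov (1997) for star-shaped sets of smoothness $\beta$. If $f$ itself has smoothness $\beta\le2$, then Theorem 2(i) gives $\alpha=\beta\kappa$. For $\beta\kappa<1$ this yields $n^{-\beta\kappa/(2\beta+d)}$, the rate of Rigollet and Vert (2009). Counting cubes gives exponents $\alpha\le1$.

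The range $\alpha>1$ is much wider than the class of smooth boundaries. For $\alpha\le2$ it allows edges. For $\alpha<d$ it allows arbitrarily many components, as the construction in Section 5 shows. To my knowledge, minimax rates under a bound on the size distribution have not been given before.

The closest assumption I know is that of Singh, Scott and Nowak (2009), who require every boundary point to lie within a constant multiple of $r$ from $\Psi_r(L)$ for all small $r$. They obtain, nearly and adaptively, the Hausdorff rates for Lipschitz boundaries. The developments of Walther's approach by Rodríguez-Casal and Saavedra-Nieves (2019) and Bolón, Crujeiras and Rodríguez-Casal (2024) select the radius from the data, but their rates presuppose a positive rolling radius. For planar images with piecewise smooth boundaries, Kim and Ohn (2026) reach the minimax rate up to a logarithm by empirical risk minimization over neural networks.

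Corollary 2 adds something even under the rolling condition. For a bounded density on $W$ that stays away from the level, it gives the expected error $n^{-2/(d+1)}$ in polynomial time for all $d\ge2$. The almost sure bounds in Theorem 4 of Walther (1997) have an extra logarithmic factor for $d\ge3$ and the order $n^{-1/2}\log n$ for $d=2$. They concern an estimator that runs through all subsets of the observations near the boundary. The factor $r^{-(d-1)/(d+1)}$ in $h_n$ already appears in his Theorem 3, and our lower bound shows that it is the correct cost of a small radius.

The results have limits. Formula (2) describes the worst case for given $G$ and $M$. Further structure, such as boundary smoothness above two or high smoothness of $f$, can permit faster rates. Nothing is claimed for the Hausdorff distance. Finally, I have not obtained an estimator that is both computable in polynomial time and adaptive to all margin functions.

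## 5. Proofs

We first prove the geometric results, and then four lemmas used for Theorems 3 and 4.

PROOF OF THEOREM 1. Take finitely many balls $B_{s_i}(z_i)\subset S$ with $s_1\ge s_2\ge\dots\ge r$, and put

$$E_i=B_{s_i}(z_i)\setminus\bigcup_{j<i}B_{s_j}(z_j).$$

If $s_i>h$, the map $\Phi_i(x)=z_i+(1-h/s_i)(x-z_i)$ sends $E_i$ into $B_{s_i-h}(z_i)\subset\Psi_{r,h}(S)$, and it moves each point of $E_i$ by less than $h$. For $j<i$ the set $\Phi_i(E_i)$ therefore misses $B_{s_j-h}(z_j)$. So the images are disjoint, and

$$|\Psi_{r,h}(S)\cap D_h|\ge\sum_i(1-h/s_i)^d\,|E_i\cap D|.$$

On $E_i$, the number $s_i$ is the largest radius of a chosen ball containing the point. For $s=r$ and each rational $s>r$, write $\Psi_s(S)$ as a countable union of balls of radius $s$. Let the finite family increase to the collection of all these balls. Monotone convergence gives (4).

If $S$ is a union of disjoint open balls, both sides equal $|B_1(0)|\sum_{s_i\ge r}(s_i-h)^d$ when $D=\mathbf R^d$. $\square$

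PROOF OF COROLLARY 1. The inclusion holds because $\Psi_{r,h}(S)\subset\Psi_r(S)$ and $\Psi_{-r}(L)\subset W$. For compact $D$, (4) and $(1-u)^d\ge1-du$ give

$$\big|D\cap\Psi_r(S)\setminus\Psi_{r,h}(S)\big|\le dh\int_{D\cap\Psi_r(S)}\frac{dx}{\tau_S(x)}+|D_h\setminus D|.\tag{9}$$

On $\Psi_r(S)$ we have $1/\tau_S=\int_r^\infty1\{\tau_S<s\}s^{-2}ds$. So for Borel $S$ the integral in (9) is at most $\int_r^\infty|S\setminus\Psi_s(S)|s^{-2}ds$. Take $D=W$, add the inequalities for $S=L$ and $S=L^c$, and use

$$G_L(s)=|L\setminus\Psi_s(L)|+|L^c\setminus\Psi_s(L^c)|.$$

If $h\le1$, then $|W_h\setminus W|\le Ch$ and the bound follows. If $h>1$, it is trivial. $\square$

PROOF OF THEOREM 2. For $u>0$ one has $|y-x|^\beta\le u^\beta+u^{\beta-2}|y-x|^2$. Put $k=2Ku^{\beta-2}$. If $g(x)>Ku^\beta$, then by (5) $g$ is positive on

$$\big\{y:\ g(x)-Ku^\beta+\langle a(x),y-x\rangle-\tfrac k2|y-x|^2>0\big\}.$$

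This is an open ball containing $x$, with squared radius

$$|a(x)|^2/k^2+2\big(|g(x)|-Ku^\beta\big)/k.\tag{10}$$

The same holds for $-g$. If $u=r$ and $|g(x)|>2Kr^\beta$, then (10) exceeds $r^2$. This proves (i).

For (ii), compactness gives $b>0$ such that $|a|\ge b$ on $\{x\in W:|g(x)|\le b\}$. Choose $u$ so that $b/k=r$; then $u\asymp r^{1/(2-\beta)}$. A point of $W$ with $Ku^\beta<|g(x)|\le b$ lies in $\Psi_r(L)\cup\Psi_r(L^c)$ by (10). For small $r$ so does a point with $|g(x)|>b$, by the proof of (i). The remaining points of $W$ have measure $O(u^\beta)$ by the implicit function theorem. $\square$

When $\beta=2$ the term $Ku^\beta$ can be omitted, which gives the following fact for later use.

(F) *If $\operatorname{grad}g$ is $k$-Lipschitz and $g(x)\ne0$, then $x$ lies in an open ball of radius at least $|\operatorname{grad}g(x)|/k$ on which $g$ keeps its sign.*

**LEMMA 1.** *Let $A^+\subset L$ and $A^-\subset L^c$ be Borel sets of total volume $y\in(0,\infty)$, and let $\mu=\int_{A^+\cup A^-}|f-\lambda|$. If $0<u\le\lambda$ and $\xi\ge\max(\mu/2,uy)$, then*

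$$\mathbb P\big(H_n(A^+)-H_n(A^-)\le\mu-\xi\big)\le\exp\big(-nu^2y/(8\lambda)\big).$$

PROOF. The statistic has mean $\mu$. The variable $1_{A^+}(X_1)-1_{A^-}(X_1)$ differs from its mean by at most $2$, and its variance is at most $\lambda y+\mu\le\lambda y+2\xi$. Bernstein's inequality gives the bound $\exp(-n\xi^2/(2\lambda y+6\xi))$. Now use $2\lambda y+6\xi\le8\lambda\xi/u$ and $\xi\ge uy$. $\square$

From now on write $P=P_G$ and $\varepsilon_n(r,t)=G(r)+M(t)+P(r)h_n(r,t)$.

**LEMMA 2.** *If $r\le1$, $t\le\lambda$ and $\varepsilon_n(r,t)\le1/8$, then some admissible pair $(r',t)$ has $\varepsilon_n(r',t)\le16\,\varepsilon_n(r,t)$.*

PROOF. Round $r$ down to a power of two $r_1$. By (3), $\varepsilon_n(r_1,t)\le4\varepsilon_n(r,t)$. If $nt^2r_1^d\ge1$, take $r'=r_1$. Otherwise let $r'$ be the smallest power of two with $nt^2r'^d\ge1$. Since $h_n(r_1,t)=r_1(nt^2r_1^d)^{-2/(d+1)}$ and $2/(d+1)\ge1/d$,

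$$r_1<r'\le2(nt^2)^{-1/d}\le2h_n(r_1,t)\le1.$$

By (3), $G(r')+P(r')h_n(r',t)\le2r'P(r')\le4P(r_1)h_n(r_1,t)$. $\square$

Our estimators have loss at most $1$. By Lemma 2 it therefore suffices to prove the upper bounds with $\varepsilon_n(r,t)$ for admissible pairs.

Call a dyadic cube *pure* if it lies in $L$ or in $L^c$, and *mixed* otherwise. For a power of two $w\le1$, let $\Pi_w$ be the partition obtained by splitting mixed cubes as long as their side exceeds $w$.

**LEMMA 3.** *The partition $\Pi_w$ has at most $Cw^{1-d}P_{G_L}(w)$ cells. There are at most $e^{CN}$ dyadic partitions with at most $N$ cells.*

PROOF. A mixed cube of side $s$ lies in $U(\delta,\delta)$ for $\delta=2\sqrt d\,s$. By Corollary 1 and (3) there are at most $Cs^{1-d}P_{G_L}(s)$ such cubes. Sum over the powers of two $s\ge w$, using $d\ge2$. For the second assertion, the tree of a partition with $N$ cells has fewer than $2N$ nodes, and one bit per node describes it. $\square$

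The next lemma uses a theorem of Bronshtein (1976): for $d\ge2$ and $0<h\le1$, the compact convex subsets of a fixed ball have an $h$-net in the Hausdorff distance of cardinality at most $\exp(Ch^{-(d-1)/2})$. The link between unions of balls through a point and support functions is familiar from the "flowers" of Milman, Milman and Rotem (2020).

**LEMMA 4.** *For a cube $Q$ of side $r$ and $0<h\le r$, there is a family $\mathscr J(Q,h)$ of at most $\exp(C(r/h)^{(d-1)/2})$ Borel subsets of $Q$ with the following property. For every $S\subset\mathbf R^d$, some $J\in\mathscr J(Q,h)$ satisfies $Q\cap\Psi_{r,h}(S)\subset J\subset S$.*

PROOF. Rescale so that $r=1$. Cover $Q_1$ by $C$ fixed balls of radius $1/2$. Consider one of them and take its center as the origin. If $Z=Z_1(S)\cap B_{1/2}(0)$ is nonempty, then

$$V:=\bigcup_{z\in Z}B_1(z)=\{su:\ |u|=1,\ 0\le s<p(u)\},$$

where

$$p(u)=\sup_{z\in Z}\Big(\langle z,u\rangle+\sqrt{\langle z,u\rangle^2+(1-|z|^2)|u|^2}\Big).$$

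Each function under the supremum is a linear function plus a norm. So $p$ is the support function of a compact convex subset of $B_2(0)$. The Hausdorff distance of convex sets is the uniform distance of their support functions on the unit sphere. Hence a fixed list of at most $\exp(Ch^{-(d-1)/2})$ continuous functions contains a $q$ with $p-h/2\le q\le p$ on the sphere.

The set $\{su:|u|=1,\ 0\le s<q(u)\}$ lies in $V\subset S$. It contains every point $su$ within distance $1-h$ of some $z\in Z$, because then $(s+h/2)u\in V$. Take the union of these sets over the covering balls, using $\varnothing$ when $Z$ is empty, and intersect it with $Q$. $\square$

PROOF OF THEOREM 3(a). Here $G=G_L$ and $M=M_f$.

*The list of claims.* Choose integers $0\le i\le j$ and $k\ge1$, and put $r=2^{-i}$, $h=2^{-j}$, $\varepsilon=2^{-k}$. Choose a dyadic partition into $N$ cells of side at least $r$. Each cell $Q$ is put into $I$, or is put into $O$, or, if its side is $r$, contributes two disjoint members of $\mathscr J(Q,h)$, one to $I$ and one to $O$. Give this description the weight

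$$\ell_\theta=C_2\big(N(r/h)^{(d-1)/2}+j\big)+k.$$

For fixed $i,j,k,N$ there are at most $\exp(CN(r/h)^{(d-1)/2})$ descriptions, by Lemmas 3 and 4. So the first two conditions in (6) hold if $C_2$ is large. Keep the descriptions with $|W\setminus(I\cup O)|\le\varepsilon$ and $t_\theta\le\lambda$. Their weights are at most $n\lambda^2$, so they are finite in number.

*A true claim.* Let $(r,t)$ be admissible, so that $h_n(r,t)\le r$. Round $h_n(r,t)$ and $C_3\varepsilon_n(r,t)$ up to powers of two $h$ and $\varepsilon$, where $C_3$ is large. We may assume $\varepsilon\le1/2$, since otherwise the bound is trivial.

Use the partition $\Pi_r$. Assign its pure cells correctly, and in its mixed cells apply Lemma 4 to $L$ and to $L^c$. Then $I\subset L$, $O\subset L^c$ and $W\setminus(I\cup O)\subset U(r,h)$. This gap has volume at most $\varepsilon$ by Corollary 1. Since $k\le j\le Ch^{-1/2}\le C(rh)^{-(d-1)/2}$, Lemma 3 gives

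$$\ell_\theta\le CP(r)(rh)^{-(d-1)/2}\le CP(r)\,nt^2h\le nt^2\varepsilon.$$

Hence $t_\theta\le t$ and $M(t_\theta)\le\varepsilon$. So $\theta$ is on the list and is true.

*The tests.* Suppose $\theta'$ conflicts with $\theta$. Apply Lemma 1 with $A^+=I\cap O'$ and $A^-=O\cap I'$. We have $\mu\ge t_\theta(y-\varepsilon)\ge t_\theta y/2$, and therefore

$$\xi:=\mu-(t_\theta-t_{\theta'})y/4\ \ge\ \mu/2+t_{\theta'}y/4\ \ge\ (t_\theta+t_{\theta'})y/4.$$

The probability that (7) fails is thus at most

$$\exp\Big(-\frac{n(t_\theta^2+t_{\theta'}^2)\,y}{128\lambda}\Big)\le e^{-\ell_\theta-\ell_{\theta'}}.$$

By (6), with probability at least $1-\varepsilon$ the claim $\theta$ beats all claims that conflict with it. On this event the selected claim $\hat\theta$ has $\hat\varepsilon\le\varepsilon$. Two claims cannot beat each other, so $\hat\theta$ and $\theta$ do not conflict. The set $L_n\triangle L$ is covered by their two gaps together with $I\cap\hat O$ and $O\cap\hat I$, so it has volume at most $(C_1+2)\varepsilon$. Hence $\mathbb E|L_n\triangle L|\le(C_1+3)\varepsilon\le C\varepsilon_n(r,t)$. $\square$

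PROOF OF THEOREM 3(b). The upper bound follows from (a), since $R_n$ is monotone in $G$ and $M$. For the lower bound we build a packing of balls with as much surface as $G$ allows, and then perturb that surface. Perturbations of a single ball under a rolling condition were used by Arias-Castro, Pateiro-López and Rodríguez-Casal (2016).

*The scales.* Let $\varepsilon=\min(R_n(G,M),1)/4$. Since $0<R_n\le C$, it suffices to bound the risk below by $c\varepsilon$. There are $0<r\le r_*$ and $0<t\le\lambda$ such that

$$G(s)\ge\varepsilon\ \ (s>r),\qquad M(u)\ge\varepsilon\ \ (t<u\le\lambda),\qquad P(r)h_n(r,t)\ge\varepsilon.\tag{11}$$

Indeed, take $r=\sup\{s:G(s)<\varepsilon\}$ and $t=\sup\{u:M(u)<\varepsilon\}$. The third inequality follows from (2) on approaching $(r,t)$ from below. If one of the two sets is empty, any sufficiently small value of the corresponding parameter will do.

Put $h=\varepsilon/P(r)$ and $w=\sqrt{rh}$. By (11), $P(r)\ge\varepsilon/r$ and $h\le h_n(r,t)$. Hence

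$$h\le w\le r,\qquad nt^2hw^{d-1}\le1.\tag{12}$$

*The packing.* For $k\ge1$ let $s_k=\max\big(r,\inf\{s:G(s)\ge2^{-kd}\}\big)$. These numbers are nonincreasing and lie in $[r,r_*]$. For $s\ge r$,

$$\tfrac12\sum_k2^{-kd}1\{s>s_k\}\le G(s)\le2^d\sum_k2^{-kd}1\{s\ge s_k\}.$$

Let $\sigma=\sum_k2^{-kd}/s_k$, and note that $\sigma\ge2^{-d}/r_*=40/a_*$. Integrating the last display against $s^{-2}ds$ gives $cP(r)\le\sigma\le2P(r)$.

In the cube $a_*2^{-k}[1,2]^d$ place $N_k=\lfloor a_*2^{-k}/(20s_k)\rfloor^d$ nonoverlapping cubical cells of side $20s_k$. We call them generation $k$. Only finitely many $N_k$ are nonzero. The indices with $N_k=0$ contribute at most $(20/a_*)\sum_k2^{-k(d-1)}\le\sigma/2$ to $\sigma$. Therefore

$$cP(r)\le\sum_kN_ks_k^{d-1}\le CP(r).\tag{13}$$

*The perturbations.* Fix a smooth radial function $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $B_{1/4}(0)$ and to $0$ outside $B_{1/2}(0)$. Let $\gamma\in(0,1)$ be a small constant depending on $d$ and $\lambda$.

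In a cell of generation $k$ with center $z$, put $\rho=4s_k$. Call $B_\rho(z)$ the *core* and $B_{\rho+\gamma h}(z)\setminus B_\rho(z)$ the *shell*. On $\partial B_\rho(z)$ choose an even number of points $x_i$, at least $c(s_k/w)^{d-1}$ of them, at mutual distances at least $w$. Group them in pairs, and let $\omega_i$ be $1$ for one member of each pair and $0$ for the other. The *grain* of the cell is $\{g>0\}$, where

$$g(x)=\rho^2-|x-z|^2+\gamma\rho h\sum_i\omega_i\,\varphi\big((x-x_i)/w\big).$$

It consists of the core and of disjoint congruent bumps in the shell. A bump lies in $B_{w/2}(x_i)$ and contains the points of $B_{w/4}(x_i)$ with $\rho\le|x-z|<\rho+\gamma h/3$. Its volume is thus between $c\gamma hw^{d-1}$ and $C\gamma hw^{d-1}$. By (13), all shells together have volume at most $C\gamma hP(r)\le\varepsilon/2$ for small $\gamma$.

The gradient of $g$ has Lipschitz constant at most $2+C\gamma\rho/r\le\rho/r$. For $|x-z|\ge\rho$ we have $|\operatorname{grad}g(x)|\ge2\rho-C\gamma\rho h/w\ge\rho$. By (F), and since $\rho\ge r$, both $\{g>0\}$ and $\{g<0\}$ are unions of balls of radius $r$. The set $\{g=0\}$ is null. So the size distribution of the grain vanishes on $(0,r]$. On $(r,s_k]$ it is at most the volume of the shell, because the grain lies between two concentric balls.

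Let $f_\omega$ equal $2\lambda$ on the cores, $\lambda+t$ on the bumps and $\lambda-t$ on the rest of the shells. This accounts for mass at most $2\lambda a_*^d\le1/2$, and by the pairing this mass does not depend on $\omega$. Spread the remaining mass uniformly over the ball $B_*$ of radius $a_*/4$ centered at $(3/4,\dots,3/4)$. Then $f_\omega\ge2\lambda$ on $B_*$. Put $f_\omega=0$ elsewhere. The level set $L$ is the union of $B_*$ and the grains.

*Membership in the class.* We have $M_{f_\omega}(u)=0$ for $u\le t$, and $M_{f_\omega}(u)\le\varepsilon/2\le M(u)$ for $t<u\le\lambda$.

To bound $G_L(s)$ for $s\le r_*$, we use that $G_L(s)\le\sum_iG_{L_i}(s)$ whenever $L$ is a union of sets $L_i$ at mutual distances greater than $4s$. The reason is that the balls of radius $s$ through a given point can meet only one of the $L_i$.

Let $k$ be the smallest index with $s_k<s$, and put $D=[0,a_*2^{1-k}]^d$. If there is no such index, put $D=\varnothing$. The cube $D$ contains all generations from $k$ on. A grain of an earlier generation $j$ is at distance at least $5s_j\ge5s$ from the complement of its cell. So these grains, $L\cap D$ and $B_*$ are at mutual distances greater than $4s$. Also $G_{B_*}(s)=0$. If $s\le r$, then $D=\varnothing$ and $G_L(s)=0$. If $s>r$, then $|D|\le G(s)/2$, because $(2a_*)^d\le1/2$ and $G(s)\ge2^{-kd}$ when $k$ exists. Hence, by (11),

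$$G_L(s)\le|D|+\varepsilon/2\le G(s).$$

Thus $f_\omega\in\mathscr F(G,M)$.

*Testing.* Switching one pair changes $f_\omega$ only on the two corresponding bumps, and reverses membership in $L$ there. By (12),

$$n\int\big(\sqrt{f_\omega}-\sqrt{f_{\omega'}}\big)^2\le n\,\frac{4t^2}\lambda\,C\gamma hw^{d-1}\le1$$

for small $\gamma$. The two laws of the sample are then at total variation distance at most $\sqrt3/2$. Now average over $\omega$, as in Assouad's lemma [Tsybakov (2009), Section 2.7]. Any estimator misclassifies each point of each possible bump with probability at least $(1-\sqrt3/2)/2$. By (13) these bumps have total volume at least $c\gamma hP(r)=c\gamma\varepsilon$. $\square$

PROOF OF THEOREM 4. Again $G=G_L$ and $M=M_f$. Put $\rho=r/2$ and $v(\delta)=\rho^{(d-1)/2}\delta^{(d+1)/2}$. The *thickness* of a nonempty lens $B_\rho(z)\cap B_\rho(z')$ is $2\rho-|z-z'|$. We need three elementary facts.

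(A) Two balls with radii in $[\rho/2,\rho]$, whose radii add up to at least $\delta>0$ more than the distance of their centers, intersect in volume at least $cv(\delta)$. This is Lemma 1 of Walther (1997), applied with overlap $\delta/5$.

(B) A lens of thickness $\delta$ has diameter at most $2\sqrt{\rho\delta}$. Indeed, its points have squared distance at most $\rho^2-(\rho-\delta/2)^2$ from $(z+z')/2$.

(C) If $|z-x|\le\rho$, the points $z'\in B_\rho(x)$ that give thickness at most $\delta$ form a set of volume at most $Cv(\delta)$. This is trivial for $\delta\ge\rho/2$. Otherwise, expanding $|z-z'|^2\ge(2\rho-\delta)^2$ gives $\langle x-z,z'-x\rangle\ge\rho(\rho-2\delta)$, which confines $z'$ to a cap of height $2\delta$.

Let $S$ be $L$ or $L^c$, and let $x\in W\cap\Psi_r(S)$. Choose a point $z_0\in Z_r(S)$ nearest to $x$, and define the *depth* $\eta(x)=\min(\rho,r-|x-z_0|)$. For $h\le\rho$, we have $\eta(x)<h$ exactly when $x\notin\Psi_{r,h}(S)$. A *witness* for $x$ is a point

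$$z\in B_\rho(z_0)\cap B_{\rho-\eta(x)/2}(x).$$

By (A), the witnesses have volume at least $cv(\eta(x))$. A *test lens* for $x$ is a set $B_\rho(z)\cap B_\rho(z')$ with $z$ a witness and $z'\in B_\rho(x)$. It contains $x$, lies in $S$, and has thickness greater than $\eta(x)/2$.

*Step 1: low contrast affects few points.* Call $x$ *blurred* if one of its test lenses has more than half of its volume in $\{|f-\lambda|<t\}$. We show that the blurred points lie in a Borel set of volume at most $CM(t)$.

For each blurred $x\in\Psi_r(S)$ choose such a lens $\Lambda_x$, of thickness $\delta_x$. By (B) it lies in the closed ball about $x$ of radius $q_x=2\sqrt{\rho\delta_x}$. Vitali's covering lemma selects countably many disjoint balls among these, such that every one of the balls meets a selected ball of at least half its radius. Denote the selected objects by $x_k,q_k,\delta_k,\Lambda_k$. For each blurred $x$ there is then a $k$ with

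$$|x-x_k|\le3q_k,\qquad\eta(x)<2\delta_x\le8\delta_k.$$

The points of $W\cap\Psi_r(S)$ within $3q_k$ of $x_k$ and of depth less than $8\delta_k$ have volume at most $Cv(\delta_k)$. If $8\delta_k>\rho$, the whole ball of radius $3q_k$ obeys this bound. Otherwise apply (9) to that ball with $h=8\delta_k$. Since $\tau_S\ge r$ and $\delta_k\le q_k\le2r$, the result is $C\delta_kq_k^{d-1}\le Cv(\delta_k)$.

Finally, the lenses $\Lambda_k$ are disjoint, so $\sum_kv(\delta_k)\le C\sum_k|\Lambda_k|\le CM(t)$.

*Step 2: the error at a point.* We show that if $x$ is not blurred, then

$$\mathbb P(x\in\hat S\triangle L)\le C\exp\big(-cm\,v(\eta(x))\big).\tag{14}$$

Call a test lens $\Lambda$ *misleading* if $S=L$ and $H_n(\Lambda)\le0$, or if $S=L^c$ and $H_n(\Lambda)\ge0$. We have $\int_\Lambda|f-\lambda|\ge t|\Lambda|/2$. By Lemma 1 with $\xi=\mu$ and $u=t/2$, and by (A), a test lens of thickness $\delta$ is misleading with probability at most $e^{-cmv(\delta)}$.

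Except with probability $e^{-cmv(\eta(x))}$, some $Y_i$ is a witness. Take the first one, and condition on $i$ and $Y_i$. The witnesses fill at most volume $1$ of $[-1,2]^d$, so the other centers have conditional densities at most $1$. Put $\delta(z')=2\rho-|Y_i-z'|$. The expected number of $j$ for which $x\in B^j$ and $B^i\cap B^j$ is misleading is at most

$$e^{-cmv(2\rho)}+m\int_{B_\rho(x)}e^{-cmv(\delta(z'))}dz'\ \le\ e^{-cmv(\eta(x)/2)/2}\Big(1+m\int_{B_\rho(x)}e^{-cmv(\delta(z'))/2}dz'\Big).$$

By (C), $|\{z'\in B_\rho(x):v(\delta(z'))\le y\}|\le Cy$ for all $y>0$. So the last integral is at most $C/m$.

Suppose there is no such $j$. If $S=L$, then $x$ belongs to the $i$th term of (8). If $S=L^c$, then $B^i$ removes $x$ from every ball that contains it. In both cases $x\notin\hat S\triangle L$, which proves (14).

*Step 3: the pilot.* By Lemma 3 and (3), $\Pi_w$ has at most $N$ cells if $C_0$ is large. For $T\in\mathscr T$, let $T^*$ agree with $L$ on the pure cubes of side $w$ and with $T$ on the mixed ones. Then $T^*$ is a union of cells of $\Pi_w$, so $T^*\in\mathscr T$. Moreover $T^*\setminus T\subset L$ and $T\setminus T^*\subset L^c$.

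If $|T\triangle T^*|>2M(t)$, Lemma 1 with $\xi=\mu$ and $u=t/2$ gives

$$\mathbb P\big(H_n(T^*)\le H_n(T)\big)\le e^{-cm|T\triangle T^*|}.$$

Put $E=\hat T\triangle\hat T^*$. Since $\mathscr T$ has at most $e^{CN}$ members, $\mathbb P(|E|\ge y)\le e^{CN-cmy}$ for $y>2M(t)$. The set $E$ is a union of cubes of side $w\ge cr$. Hence

$$\mathbb E|E_r|\le C\,\mathbb E|E|\le C\big(M(t)+N/m\big).\tag{15}$$

*Step 4: conclusion.* A point of $Z_r(L)\cup Z_r(L^c)$ lies outside $W$ or in a pure cube of side $w$. So $\hat T$ agrees with $L$ at every such point outside $E$.

Let $x\in W\cap\Psi_r(S)$ with $x\notin E_r$. Then $\hat T$ is correct at $z_0\in B_r(x)$. So if $B_r(x)$ lies on one side of $\hat T$, the estimator is correct at $x$. If $x\notin U(2r,2r)$, then $B_r(x)\subset Z_r(S)$, and $B_r(x)$ does lie on one side. An error at $x$ therefore requires both $x\in U(2r,2r)$ and $x\in\hat S\triangle L$.

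Put $V=U(2r,2r)\cap(\Psi_r(L)\cup\Psi_r(L^c))$. For all $h>0$,

$$|\{x\in V:\eta(x)<h\}|\le ChP(r).$$

For $h\le\rho$ this follows from Corollary 1. For $h>\rho$ it follows from $|U(2r,2r)|\le CrP(r)$. Write $h_n=h_n(r,t)$. Since $mv(h)\ge c(h/h_n)^{(d+1)/2}$, the integral of the right side of (14) over $V$ is at most

$$C\sum_{k\ge1}kh_nP(r)\exp\big(-c(k-1)^{(d+1)/2}\big)\le Ch_nP(r).$$

Add the volume $G(r)$ of the points in neither opening, the bound of Step 1, and (15). This proves the inequality of the theorem.

For the last assertion, let $G$ and $M$ be the bounds that define the class. If $R_n(G,M)\ge1/8$, any parameters will do. Otherwise Lemma 2 gives an admissible pair with $\varepsilon_n(r,t)\le17R_n(G,M)$. Take $m=\lceil nt^2\rceil$ and $N=\lceil C_0r^{1-d}P_G(r)\rceil$. Then

$$N/m\le CrP_G(r)/(nt^2r^d)\le CP_G(r)h_n(r,t).\qquad\square$$

PROOF OF COROLLARY 2. Here $M_f(t)=0$. By Lemma 2 and Theorem 4, one of the $J\le C\log^3(n+1)$ candidates has the stated risk.

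Condition on the candidates. For a candidate $A$, let $y(A)=|A\triangle L|$ and

$$\Delta(A)=(F_n'-\lambda U_n)(A)-(F_n'-\lambda U_n)(L).$$

This is an average of $n$ i.i.d. variables bounded by $1+\lambda$. Their mean lies in $[-\bar t\,y(A),-t\,y(A)]$, and their second moment is at most $2(\lambda+\bar t+\lambda^2)y(A)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, there is $\nu=\nu(\lambda,t,\bar t)>0$ with

$$\mathbb E\exp\big(\nu n[\Delta(A)+t\,y(A)/2]\big)\le1.$$

Sum over the candidates and apply Jensen's inequality. As $\tilde L_n$ maximizes $\Delta$,

$$\frac t2\,\mathbb E\,y(\tilde L_n)\le\frac{\log J}{\nu n}-\mathbb E\Delta(\tilde L_n)\le\frac{\log J}{\nu n}+\bar t\min_Ay(A).$$

Take expectations over the candidates, and note that $(\log J)/n\le Cn^{-2/(d+1)}\le Ch_n(r,t)$ for all $r\le1$. $\square$
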